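# Optimal inapproximability of the rank-restricted Lovász semidefinite program under quasi-polynomial reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha_r(G)$ be the optimal value of the Lovász semidefinite program of an $n$-vertex graph $G$ when the matrix variable has rank at most $r$. It equals the stability number for $r\le 2$ and the theta number for $r=n$. In this paper, we determine the approximability of $\alpha_r$ at every rank, up to a factor $n^\varepsilon$, assuming that NP does not have quasi-polynomial time algorithms. The theta number approximates $\alpha_r$ within $\lceil n/r\rceil$, and no polynomial-time algorithm does so within $n^{1-\varepsilon}/r$. More strongly, under the same assumption, one cannot efficiently distinguish $n^\varepsilon$-colorable graphs from graphs satisfying $\alpha_r\le rn^\varepsilon$ for all $r$.

**Key words.** maximum stable set – Lovász theta number – low-rank semidefinite programming – hardness of approximation – von Neumann entropy

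## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, with stability number $\alpha(G)$ and chromatic number $\chi(G)$. The theta number of Lovász [17] is the value of the semidefinite program (SDP)

$$\vartheta(G)=\max\{e^TXe:\ \operatorname{tr}X=1,\ X_{ij}=0\ \ \forall\,(i,j)\in E,\ X\succeq0\},\tag{1}$$

where $e$ is the all-ones vector. Let $\alpha_r(G)$ be the value of (1) under the additional constraint $\operatorname{rank}X\le r$. Burer, Monteiro and Zhang [6] proved that ranks one and two give exact formulations of the maximum stable set problem, and that rank three does not. Thus

$$\alpha(G)=\alpha_1(G)=\alpha_2(G)\le\alpha_3(G)\le\dots\le\alpha_n(G)=\vartheta(G).$$

The right end of this chain can be computed to any accuracy in polynomial time. The left end is NP-hard to approximate within $n^{1-\varepsilon}$, by the theorems of Håstad [12] and Zuckerman [28]. Where along the chain does the hardness disappear? The question matters for low-rank methods, which raise the rank in order to make the problem easier, but save time and storage only while the rank is far below $n$.

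Earlier work gives partial information. Problem (1) has an optimal solution with $r(r+1)/2\le|E|+1$ [20]. For smooth SDPs with generic costs, the factorized problem has no spurious local optima above the corresponding threshold [5], and it can have spurious second-order critical points below it [26]. These results concern local methods, and do not limit other algorithms. Intermediate ranks of the Lovász SDP are used in [21] to certify the dimension of quantum systems.

Closest to our work are two hardness results. Chawin and Haviv [7] proved that the least dimension of an orthonormal representation of a graph is NP-hard to approximate within any constant. Guruswami, Ren and Tang [11] obtained a rank gap of $1$ versus $n^{c/\log\log n}$ for matrix spaces in characteristic two, assuming that NP has no subexponential algorithms. Neither result addresses $\alpha_r$, whose feasible solutions may discard almost all of the vertices.

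In this paper, we will show that: (i) $\vartheta\le\lceil n/r\rceil\alpha_r$, which is elementary; (ii) there is a deterministic quasi-polynomial time reduction from 3-SAT to distinguishing $\chi(G)\le n^\varepsilon$ from the case where $\alpha_r(G)\le rn^\varepsilon$ for all $r$; and (iii) consequently, unless NP has quasi-polynomial time algorithms, solving (1) is an optimal approximation algorithm for $\alpha_r$ at every rank, up to a factor $n^\varepsilon$. In particular, no rank $r\le n^{1-\varepsilon}$ admits a constant-factor approximation under this assumption. For $r=1$, the gap in (ii) is that of Feige and Kilian [10].

The classical proofs sample a graph product and take a union bound over its stable sets. We need to control vector configurations in dimension $n^{1-\varepsilon}$, so we replace counting by von Neumann entropy. The two main new steps are a test that costs a coloring $3t$ bits and every vector solution about $t^2$ bits (Proposition 2), and an array product that reduces the entropy rate by a fixed factor (Proposition 4). The deep results that we quote are the PCP theorem [3] and the soundness of the tensor code test against matrix strategies [15].

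This paper is organized as follows. In Section 2, we state the main theorem and introduce the entropy of a graph. In Section 3, we describe the game from which the reduction starts. In Section 4, we turn it into a graph with a constant gap, and in Section 5, we amplify the gap. Section 6 contains final remarks. Two technical proofs are given in the appendices.

## 2. The rank-$r$ problem

Writing $X$ as the Gram matrix of $z^1,\dots,z^n\in\mathbb R^r$, we have

$$\alpha_r(G)=\max\Big\{\Big\|\sum_iz^i\Big\|^2:\ \sum_i\|z^i\|^2=1,\ z^i\perp z^j\ \ \forall\,(i,j)\in E\Big\}.\tag{2}$$

### 2.1. Upper and lower bounds on approximability

We start with the algorithmic side.

**Proposition 1.** *For $1\le r\le n$, we have $\alpha_r(G)\le\vartheta(G)\le\lceil n/r\rceil\alpha_r(G)$.*

*Proof.* Take Gram vectors of an optimal solution of (1), and split $V$ into $k=\lceil n/r\rceil$ parts $V_j$ of size at most $r$. Put $s_j=\sum_{i\in V_j}z^i$ and $t_j=\sum_{i\in V_j}\|z^i\|^2$. Each part spans at most $r$ dimensions, so $\|s_j\|^2\le\alpha_rt_j$. Hence $\vartheta\le k\sum_j\|s_j\|^2\le k\alpha_r$. □

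Let QP denote deterministic time $\exp((\log N)^{O(1)})$. By a *reduction* we mean a deterministic algorithm with this running time whose input is a 3-CNF formula $\varphi$ of length $N$. Our main result is the following.

**Theorem 1.** *For every $\varepsilon>0$ there is a reduction producing a graph $G$ on $n$ vertices such that:*

*a) if $\varphi$ is satisfiable, then $\chi(G)\le n^\varepsilon$, and hence $\alpha(G)\ge n^{1-\varepsilon}$;*

*b) otherwise, every feasible $X$ of (1) has at most $n^\varepsilon\operatorname{rank}X$ nonzero rows, and $\alpha_r(G)\le rn^\varepsilon$ for all $r$.*

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, and let $\varepsilon>0$. Then:*

*a) for no function $r=r(n)$ can $\alpha_r$ be approximated in polynomial time within a factor $n^{1-\varepsilon}/r$;*

*b) no polynomial-time algorithm, given a graph with $\alpha(G)\ge n^{1-\varepsilon}$, always finds a rational feasible $X$ of (1) with $e^TXe>n^\varepsilon\operatorname{rank}X$.*

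*Proof.* (a): Apply Theorem 1 with $\varepsilon/3$. The bounds on $\alpha_r$ in its two cases differ by the factor $n^{1-2\varepsilon/3}/r$.

(b): Such an $X$ can be verified, and it exists only if $\varphi$ is satisfiable. □

The rest of the paper proves Theorem 1. We may assume that $N$ is large, and $o(\cdot)$ refers to $N\to\infty$. The graphs produced by our reductions have vertex set $\{0,1\}^\ell$ with $\log N\le\ell\le(\log N)^{O(1)}$. Logarithms are to base two.

### 2.2. Ensembles and their entropy

Matrices may be complex. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_p$ for the Schatten norms. A *state* is a positive semidefinite matrix of trace one. For states, put $S(\omega)=-\operatorname{tr}\omega\log\omega$ and $D(\omega\|\sigma)=\operatorname{tr}\omega(\log\omega-\log\sigma)$.

An *ensemble* on $G$ is a family of matrices $\rho_v\succeq0$, $v\in V$, such that $\bar\rho=\sum_v\rho_v$ is a state and $\rho_v\rho_w=0$ for all $(v,w)\in E$. The order of the matrices is arbitrary. By restricting to its range, we take $\bar\rho$ to be invertible.

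For a function $Y$ on $V$, let $\rho^Y$ be the block-diagonal state with blocks $\rho^Y_y=\sum_{Y(v)=y}\rho_v$. Define

$$H(Y)=S(\rho^Y)-S(\bar\rho),\qquad H(Y\mid Z)=H(Y,Z)-H(Z).$$

Finally, let $h(G)$ be the supremum, over all ensembles on $G$, of $H$ evaluated at the identity function of $V$.

**Lemma 1.** *A feasible $X$ of rank at most $r$ has at most $r2^{h(G)}$ nonzero rows, and $e^TXe\le r2^{h(G)}$.*

*Proof.* Suppose that $s$ of the vectors in (2) are nonzero. For these, put $\rho_i=z^i(z^i)^T/(s\|z^i\|^2)$, and put $\rho_i=0$ otherwise. This ensemble gives $h(G)\ge\log s-\log r$. Also $e^TXe\le s$ by the Cauchy–Schwarz inequality. □

We will use four known facts. The first two follow from strong subadditivity and the monotonicity of relative entropy [27].

**(F1)** $H(Y\mid Z)\le H(Y\mid Z')$ if $Z'$ is a function of $Z$. The number $H(Y\mid Z)$ is the average, with weights $\operatorname{tr}\rho^Z_z$, of $H(Y)$ for the normalized restrictions of the ensemble to the sets $\{Z=z\}$. If $Y$ takes values in $\{0,1\}^\ell$, then
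$$\ell-H(Y\mid Z)=D(\rho^{Y,Z}\,\|\,2^{-\ell}I\otimes\rho^Z)\ge0.$$

**(F2)** If $0\preceq M\preceq I$, then $D(\omega\|\sigma)\ge\operatorname{tr}(\omega M)\log(1/\operatorname{tr}\sigma M)-1$.

**(F3)** (Audenaert et al. [4].) For $A,B\succeq0$ and $0<s<1$, some orthogonal projection $\Pi$ satisfies $\operatorname{tr}A(I-\Pi)+\operatorname{tr}B\Pi\le\operatorname{tr}A^{1-s}B^s$.

**(F4)** (Substate theorem [14].) For all $K,\eta>0$ there is $\Lambda$, independent of the dimension, such that if $D(\omega\|\sigma)\le K$, then some state $\omega'$ satisfies $\|\omega-\omega'\|_1\le\eta$ and $\omega'\preceq\Lambda\sigma$.

Given graphs $G_i$ and maps $Y_i:V\to V(G_i)$, the graph *generated* by these maps joins $v,w\in V$ when $Y_i(v)$ and $Y_i(w)$ are adjacent for some $i$. The power $G^k$ is generated by the $k$ coordinates of $V(G)^k$.

**Observation 1.** *The generated graph has chromatic number at most $\prod_i\chi(G_i)$. For every ensemble on it, the blocks of $\rho^{Y_i}$ form an ensemble on $G_i$.*

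## 3. A game with small collision value

A *game* consists of a rational distribution on pairs of questions $(w,u)$, finite label sets $\Sigma_w,\Sigma_u$, and maps $\pi_{wu}:\Sigma_w\to\Sigma_u$. It is *satisfiable* if there are labels $b_w,a_u$ with $\pi_{wu}(b_w)=a_u$ for all pairs in the support. Given matrices $F_{w,b}\succeq0$ of a common order, put

$$F_w=\sum_bF_{w,b},\qquad F_{u,a}=\mathbb E_{w\mid u}\sum_{b:\,\pi_{wu}(b)=a}F_{w,b}.$$

The *collision value* is the least $\kappa$ such that $\mathbb E_u\sum_a\|F_{u,a}\|^2\le\kappa\,\mathbb E_w\|F_w\|^2$ for all such families.

The next lemma is a form of the known hardness of entangled games [13, 15]. We derive this form in Appendix A.

**Lemma 2.** *There is a reduction producing a game with label sets of size $(\log N)^{O(1)}$. The game is satisfiable if $\varphi$ is, and otherwise $\kappa\le1-(\log N)^{-O(1)}$.*

The $R$-fold repetition has questions $(W,U)$ made of $R$ independent pairs, product label sets, and coordinatewise maps. The following argument is in the style of Dinur, Steurer and Vidick [9].

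**Lemma 3.** *The $R$-fold repetition has collision value at most $\kappa^R$.*

*Proof.* Write $W=(w,W')$ and $U=(u,U')$. For fixed $U'$ and a label $a'$ of $U'$, apply the definition of $\kappa$ to the family
$$\mathbb E_{W'\mid U'}\sum_{\pi(b')=a'}F_{(w,W'),(b,b')},$$
indexed by $(w,b)$. Sum over $a'$ and average over $U'$. Then, for each fixed $w$, apply induction to the family $\sum_bF_{(w,W'),(b,b')}$, indexed by $(W',b')$. □

Given a constant $\delta>0$, take $R=(\log N)^{O(1)}$ so that the repeated game has collision value at most $\delta/8$ when $\varphi$ is unsatisfiable.

We want to sample its questions from uniform bits. A distribution on $M$ points can be replaced by one sampled from $\lceil\log M\rceil$ bits in which each probability is at most doubled. Do this for $U$, and for $W$ given $U$. Since positive semidefinite matrices have nonnegative inner products, we obtain, for unsatisfiable $\varphi$,

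$$\mathbb E_U\sum_a\|F_{U,a}\|^2\le\delta\max_W\|F_W\|^2.\tag{3}$$

## 4. A graph with a constant gap

The goal of this section is the following result.

**Proposition 2.** *For every integer $t\ge6$ there is a reduction producing a graph $G_0$ on $\{0,1\}^{\ell_0}$. If $\varphi$ is satisfiable, then $\log\chi(G_0)\le3t$. Otherwise $h(G_0)\le\ell_0-t(t-3)$.*

As in [12, 22], several tests share one question $U$. We use low-degree functions in place of the long code, following [8].

### 4.1. The construction

Let $\Lambda$ be given by (F4) for $K=t^2$ and $\eta=2^{-t}$. Take the game of Section 3 with $\delta=(2^{-t}/\Lambda)^2$.

For a question $W$, regard $\Omega_W=\Sigma_W\times\mathbb F_2^{t+1}$ as a product of $R+1$ coordinates, the last being $(\mu_1,\dots,\mu_{t+1})$. Let $\mathcal P_d$ be the $\mathbb F_2$-span of the functions $\Omega_W\to\mathbb F_2$ that depend on at most $d$ coordinates. Let $\mathcal L_W\subseteq\mathcal P_1$ be the span of the functions of a single coordinate of $\Sigma_W$, and define $\mathcal L_U$ on $\Sigma_U$ in the same way. These spaces have dimension $(\log N)^{O(1)}$ for constant $d$.

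A vertex of $G_0$ is a bit string $(x,y_1,\dots,y_t)$ whose parts supply the random bits for the following choices.

- The part $x$ chooses $U$ and independent uniform $f_1,\dots,f_t\in\mathcal L_U$.
- The part $y_j$ chooses $W_j$ given $U$, a uniform $f'_j\in\mathcal L_{W_j}$, and a uniform $g_j\in\mathcal P_{t+2}$ on $\Omega_{W_j}$.

For each $j$, consider the following elements of $\mathcal P_1$ on $\Omega_{W_j}$:

$$f_i\circ\pi_{W_jU}+\mu_i\quad(1\le i\le t),\qquad f'_j+\mu_{t+1}.\tag{4}$$

Let $\mathcal I_j\subseteq\mathcal P_{t+2}$ be the span of their products with $\mathcal P_{t+1}$. Two vertices are adjacent if, for some $j$, they have the same $W_j$, and their cosets $g_j+\mathcal I_j$ contain functions $g$ and $g+1$, respectively. The functions (4) have a common zero, so $1\notin\mathcal I_j$ and there are no loops. Adjacency is decided by linear algebra in quasi-polynomial time.

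### 4.2. The analysis

For a linear functional $\xi$ on $\mathcal P_{t+2}$ with $\xi(1)=1$, put
$$J_\xi=\{\phi\in\mathcal P_1:\ \xi(\phi\psi)=0\ \ \forall\,\psi\in\mathcal P_{t+1}\}.$$
Call $\xi$ *decodable* if $J_\xi\cap\mathcal L_W$ has codimension less than $t$ in $\mathcal L_W$. The next lemma is a flat extension argument; compare [11].

**Lemma 4.** *If $\xi$ is decodable, then the functions in $J_\xi$ have a common zero $(b(\xi),\mu(\xi))\in\Omega_W$.*

*Proof.* There is a set $Q$ of at most $t$ coordinates, including the last, whose single-coordinate functions span $\mathcal P_1$ modulo $J_\xi$. The indicators of the assignments to $Q$ sum to $1$, so one of them, $\iota$, has $\xi(\iota)=1$. Define $\lambda(\psi)=\xi(\iota\psi)$ on $\mathcal P_2$.

Let $\phi,\psi\in\mathcal P_1$, and write $\phi=\phi'+\phi''$, where $\phi'$ depends only on $Q$ and $\phi''\in J_\xi$. Then $\iota\phi'=c\iota$ for a constant $c$, so $\lambda(\phi\psi)=c\lambda(\psi)$. Taking $\psi=1$ gives $c=\lambda(\phi)$.

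Thus $\lambda$ is a unital ring homomorphism on the functions of each single coordinate, and hence an evaluation there. By linearity, $\lambda$ agrees on $\mathcal P_1$ with evaluation at a point of $\Omega_W$. It vanishes on $J_\xi$. □

*Proof of Proposition 2.* Suppose that the game has satisfying labels $b_W,a_U$. Color a vertex by the $3t$ bits
$$\mu_i=f_i(a_U),\qquad\mu'_j=f'_j(b_{W_j}),\qquad g_j(b_{W_j},\mu_1,\dots,\mu_t,\mu'_j)\qquad(1\le i,j\le t).$$
The space $\mathcal I_j$ vanishes at the point where $g_j$ is evaluated. If two vertices have the same color and the same $W_j$, this point is the same for both, and both cosets take the same value there. The coloring is therefore proper.

Now suppose that (3) holds, and fix an ensemble. Write $|x|$ for the number of bits of $x$. By (F1),
$$\ell_0-H(x,y_1,\dots,y_t)\ge\big(|x|-H(x)\big)+\sum_j\big(|y_j|-H(y_j\mid x)\big),$$
and all terms on the right are nonnegative. We may thus assume that

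$$D(\rho^x\|\sigma)\le t^2,\qquad\text{where }\sigma=2^{-|x|}I\otimes\bar\rho.\tag{5}$$

It suffices to prove $|y_j|-H(y_j\mid x)\ge t-3$ for a fixed $j$.

Let $P_{W,g}$ project onto the sum of the ranges of those $\rho_v$ for which $W_j=W$ and $g\in g_j+\mathcal I_j$. Then $P_{W,g}P_{W,g+1}=0$. Put
$$A_W(g)=P_{W,g}-P_{W,g+1},\qquad\hat A_W(\xi)=\mathbb E_g(-1)^{\xi(g)}A_W(g).$$
The matrices $\hat A_W(\xi)$ are Hermitian and vanish unless $\xi(1)=1$. By Parseval's identity, $\sum_\xi\hat A_W(\xi)^2\preceq I$.

Let $M_{x,y_j}$ be the square of the average of $A_{W_j}$ over $g_j+\mathcal I_j$. It lies between $0$ and $I$, and acts as the identity on the range of the corresponding block of $\rho^{x,y_j}$. Moreover,
$$\mathbb E_{g_j}M_{x,y_j}=\sum_{\xi:\ \xi(\mathcal I_j)=0}\hat A_{W_j}(\xi)^2.$$
A functional occurs in this sum only if $J_\xi$ contains the functions (4). If $\xi$ is not decodable, this has probability at most $2^{-t}$ over $f'_j$. If $\xi$ is decodable, it implies $f_i(\pi(b(\xi)))=\mu_i(\xi)$ for all $i\le t$.

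For $a\in\Sigma_U$ and $\nu\in\mathbb F_2^t$, let $B_{U,a,\nu}=\mathbb E_{W\mid U}\sum\hat A_W(\xi)^2$, where the sum is over the decodable $\xi$ with $\pi(b(\xi))=a$ and $(\mu_1(\xi),\dots,\mu_t(\xi))=\nu$. With $f=(f_1,\dots,f_t)$, we have shown that
$$\mathbb E_{y_j}M_{x,y_j}\preceq2^{-t}I+K_x,\qquad K_x=\sum_aB_{U,a,f(a)}.$$
Here $0\preceq K_x\preceq I$ and $\mathbb E_fK_x\preceq2^{-t}I$. Let $\tilde K$ be the block-diagonal matrix with blocks $K_x-\mathbb E_fK_x$.

The values $f(a)$, $a\in\Sigma_U$, are pairwise independent. Adding variances, we get
$$\|\sigma^{1/4}\tilde K\sigma^{1/4}\|^2\le\mathbb E_U\sum_a\Big\|\bar\rho^{1/4}\Big(\sum_\nu B_{U,a,\nu}\Big)\bar\rho^{1/4}\Big\|^2\le\delta.$$
The last step is (3) for $F_{W,b}=\bar\rho^{1/4}\big(\sum_{b(\xi)=b}\hat A_W(\xi)^2\big)\bar\rho^{1/4}$, which satisfies $F_W\preceq\bar\rho^{1/2}$.

By (5) and (F4), there is a state $\omega'\preceq\Lambda\sigma$ with $\|\rho^x-\omega'\|_1\le2^{-t}$. Since $\|\sigma^{-1/4}\omega'\sigma^{-1/4}\|\le\Lambda$, the Cauchy–Schwarz inequality gives
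$$\operatorname{tr}(\rho^x\tilde K)\le2^{-t}+\Lambda\sqrt\delta=2^{1-t}.$$
Hence the block-diagonal matrix $M$ with blocks $M_{x,y_j}$ satisfies
$$\operatorname{tr}(\rho^{x,y_j}M)=1,\qquad\operatorname{tr}\big((\rho^x\otimes2^{-|y_j|}I)M\big)\le2^{2-t}.$$
By (F1) and (F2), $|y_j|-H(y_j\mid x)\ge t-3$. □

## 5. Amplifying the gap

Proposition 2 saves a constant number of bits out of $\ell_0$. In this section, we first reduce the entropy to $90\%$ of the number of bits, and then to an arbitrarily small fraction.

### 5.1. Powers

Both steps need a tail bound, which we obtain by taking powers, in the spirit of [24]. We use a random variable due to Nussbaum and Szkoła [19].

Given an ensemble and $\sigma\succ0$, write the spectral decompositions $\rho_v=\sum_i\lambda_{vi}a_{vi}a_{vi}^*$, with $\lambda_{vi}>0$, and $\sigma=\sum_j\mu_jb_jb_j^*$. Choose $(v,i,j)$ with probability $\lambda_{vi}|b_j^*a_{vi}|^2$, and let $L=\log(\mu_j/\lambda_{vi})$. Then

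$$\mathbb EL=\sum_v\operatorname{tr}\rho_v(\log\sigma-\log\rho_v),\qquad\mathbb E\,2^{sL}=\sum_v\operatorname{tr}\rho_v^{1-s}\sigma^s,\tag{6}$$

where powers of $\rho_v$ are taken on its range.

**Lemma 5.** *Let $G$ be a graph on $\{0,1\}^\ell$, with $\ell$ sufficiently large and $h(G)\le h$. Put $p=\ell^3$. Then every ensemble on $G^k$ satisfies*
$$\sum_v\operatorname{tr}\rho_v^{1-1/p}\bar\rho^{1/p}\le2^{k(h+2)/p}.$$

*Proof.* Let $p'=p/(p-1)$. We claim that matrices $A_v\succeq0$ with $A_vA_w=0$ on the edges of $G$ satisfy

$$\Big\|\sum_vA_v\Big\|_{p'}\le2^{(h+2)/p}\Big(\sum_v\|A_v\|_{p'}^{p'}\Big)^{1/p'}.\tag{7}$$

By scaling, $A_v=\rho_v^{1/p'}$ for an ensemble on $G$. By duality, the left side equals $\sum_v\operatorname{tr}A_v\sigma_0^{1/p}$ for some state $\sigma_0$. The $p$-th root is operator monotone, so this is at most $\mathbb E2^{L/p}$, where $L$ is defined with $\sigma=\sigma_0+\bar\rho$.

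By (6), $\mathbb EL\le h+1-D(\bar\rho\|\sigma/2)\le h+1$. Also $\mathbb E2^L\le2^{\ell+1}$, and $\mathbb E2^{-L}\le1$ because $\rho_v\preceq\sigma$. Thus $\Pr[|L|>\ell+2+s]\le2^{-s}$ for $s\ge0$, and
$$\mathbb E2^{L/p}\le1+\frac{\ln2}{p}\,\mathbb EL+\frac{\mathbb E[L^22^{|L|/p}]}{p^2}\le1+\frac{(h+1)\ln2}{p}+O\Big(\frac{\ell^2}{p^2}\Big)\le2^{(h+2)/p}.$$
This proves (7).

For a family on $G^k$, apply (7) to the sums over all coordinates but the first, and use induction for each value of the first coordinate. We obtain (7) for $G^k$ with the constant $2^{k(h+2)/p}$. Hölder's inequality and $\|\bar\rho^{1/p}\|_p=1$ finish the proof. □

### 5.2. Walks

The next construction is the expander walk product of [1]. We analyze it for ensembles.

**Proposition 3.** *For every $\eta>0$ there is a reduction producing a graph $G_1$ on $\{0,1\}^{\ell_1}$. If $\varphi$ is satisfiable, then $\log\chi(G_1)\le\eta\ell_1$. Otherwise $h(G_1)\le0.9\,\ell_1$.*

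*Proof.* Choose $t\ge6$ so that $c=t(t-3)-3$ satisfies $3t\le2c\eta$, and take $G_0$ from Proposition 2. Put $k=\ell_0^4$ and $d=ck$. Identify the vertex set $\mathcal V$ of $G_0^k$ with $\mathbb F_2^{k\ell_0}$.

By [2], there is an explicit map $\Gamma:\{0,1\}^{2d}\to\mathcal V$ such that every nontrivial character of $\mathcal V$ has mean at most $k\ell_02^{-d}\le2^{-d/2}$ in absolute value on $\Gamma$. These means are the nontrivial eigenvalues of the walk $v\mapsto v+\Gamma(s)$.

A vertex of $G_1$ is a string $(v_0,s_1,\dots,s_{\ell_0})$, so $\ell_1=k\ell_0(1+2c)$. Put $v_j=v_{j-1}+\Gamma(s_j)$, and let $G_1$ be generated by the maps $v_1,\dots,v_{\ell_0}$ to $G_0^k$. If $\varphi$ is satisfiable, then $\log\chi(G_1)\le3tk\ell_0\le\eta\ell_1$.

Suppose that $\varphi$ is unsatisfiable. Fix an ensemble and a step $j$, and put
$$\Delta_j=2d-H(s_j\mid v_{j-1}),\qquad\Delta'_j=2d-H(s_j\mid v_j).$$
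We will show that $\Delta_j+\Delta'_j\ge0.45d$.

Let $A_v$ and $B_w$ be the blocks of $\rho^{v_{j-1}}$ and $\rho^{v_j}$. The $B_w$ form an ensemble on $G_0^k$. Apply (F3) to $B_w$ and $2^d\bar\rho/|\mathcal V|$ with exponent $\ell_0^{-3}$, and sum over $w$. By Lemma 5 with $h=\ell_0-c-3$, the resulting projections $\Pi_w$ satisfy

$$\sum_w\operatorname{tr}B_w(I-\Pi_w)+2^d\,\mathbb E_w\operatorname{tr}\bar\rho\,\Pi_w\le2^{-\ell_0},\tag{8}$$

where $w$ is uniform in the expectation.

Consider block-diagonal matrices indexed by the values $(v,s)$ of $(v_{j-1},s_j)$, and write $w=v+\Gamma(s)$. Let $\omega=\rho^{v_{j-1},s_j}$, and let $\sigma,\sigma',\Pi$ have blocks $4^{-d}A_v$, $4^{-d}B_w$, $\Pi_w$. By (F1), $\Delta_j=D(\omega\|\sigma)$ and $\Delta'_j=D(\omega\|\sigma')$.

Put $X_v=A_v^{1/2}$, $X'_w=(\Pi_wB_w\Pi_w)^{1/2}$ and $\bar X=\mathbb E_vX_v$. Both families have total squared norm at most one, and $\bar X^2\preceq\bar\rho/|\mathcal V|$. The eigenvalue bound, the Cauchy–Schwarz inequality and (8) give
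$$\operatorname{tr}\sigma^{1/2}(\Pi\sigma'\Pi)^{1/2}=\sum_v\mathbb E_s\langle X_v,X'_{v+\Gamma(s)}\rangle\le2^{-d/2}+\sum_w\langle\Pi_w\bar X,X'_w\rangle\le2^{1-d/2}.$$

By (F3), there is a projection $M$ such that, with $M'=\Pi(I-M)\Pi$, both $\operatorname{tr}\sigma M$ and $\operatorname{tr}\sigma'M'$ are at most $2^{1-d/2}$. By (8), $\|(I-\Pi)\omega^{1/2}\|\le2^{-\ell_0/2}$, so $\operatorname{tr}\omega M+\operatorname{tr}\omega M'\ge1-o(1)$. Two applications of (F2) yield
$$\Delta_j+\Delta'_j\ge(1-o(1))(d/2-1)-2\ge0.45d.$$

Finally, expand the entropy $H$ of the whole vertex by the chain rule, once from each end of the walk. By (F1), $\ell_1-H$ is at least $\sum_j\Delta_j$ and at least $\sum_j\Delta'_j$. Hence $\ell_1-H\ge0.225\,ck\ell_0\ge0.1\,\ell_1$, because $c\ge4$. □

### 5.3. Arrays

Take $G_1$ from Proposition 3. Let $G_2=G_1^k$ with $k=\ell_1^4$, a graph on $\{0,1\}^\beta$ with $\beta=\ell_1^5$.

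Fix a code $C=(C_s):\{0,1\}^\beta\to\{0,1\}^{c_0\beta}$ of relative distance at least $0.49$, where $c_0\ge2$ is an absolute constant. The greedy Gilbert–Varshamov construction finds one in time $2^{O(\beta)}$.

The following lemma bounds the entropy of a vertex of $G_2$ by that of one bit of its encoding. We use the matrices $M_y$ below as König and Terhal [16] do for one-bit extractors.

**Lemma 6.** *Suppose that $\varphi$ is unsatisfiable, and let $Y$ be the identity function on $\{0,1\}^\beta$. Then, uniformly over the ensembles on $G_2$,*
$$H(Y)\le0.93\,\beta\;\mathbb E_sH(C_s(Y))+o(\beta).$$

*Proof.* Put $M_y=\bar\rho^{-1/2}\rho_y\bar\rho^{-1/2}$, so that $\sum_yM_y=I$. The numbers $\operatorname{tr}M_y\rho_{y'}$ form a probability distribution on pairs $(y,y')$. Let $P$ be the probability that $y=y'$. We compare both sides with $1-P$.

Define $L$ with $\sigma=\bar\rho$, and let $\mathcal E$ be the event $L\le2\log\beta$. In the notation of (6),
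$$P=\sum_{y,i,j}\lambda_{yi}\,(a_{yi}^*b_j)\,(b_j^*M_ya_{yi}).$$
Apply the Cauchy–Schwarz inequality separately on $\mathcal E$ and on its complement, where $\lambda_{yi}<\mu_j/\beta^2$. Since $M_y^2\preceq M_y$, we get
$$P\le\Big(\Pr[\mathcal E]\sum_y\operatorname{tr}\rho_yM_y^2\Big)^{1/2}+\frac1\beta\Big(\sum_y\operatorname{tr}\bar\rho M_y^2\Big)^{1/2}\le\frac{\Pr[\mathcal E]+P}2+\frac1\beta.$$
Thus $1-\Pr[\mathcal E]\le1-P+2/\beta$.

By Lemma 5, $\mathbb E2^{(L-0.91\beta)/p}\le1$ with $p=\ell_1^3$. Therefore $\mathbb E(L-0.91\beta)_+\le p=o(\beta)$, and

$$H(Y)=\mathbb EL\le2\log\beta+0.91\beta(1-\Pr[\mathcal E])+p\le0.91\beta(1-P)+o(\beta).\tag{9}$$

In Appendix B we show that every binary function $Z$ satisfies

$$H(Z)\ge1-\operatorname{tr}\big(\bar\rho^{-1/2}B\bar\rho^{-1/2}B\big),\qquad B=\rho^Z_0-\rho^Z_1.\tag{10}$$

For $Z=C_s(Y)$, the right side equals $2\Pr[C_s(y)\ne C_s(y')]$. By the distance of the code, $\mathbb E_sH(C_s(Y))\ge0.98(1-P)$. The lemma follows from (9), since $0.91/0.98<0.93$. □

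Given any graph $G$ on $\{0,1\}^d$, define a graph $G^+$ as follows. Its vertices are the arrays with $d$ rows $Y_1,\dots,Y_d\in\{0,1\}^\beta$. Encoding each row produces $c_0\beta$ columns
$$Z_s=(C_s(Y_1),\dots,C_s(Y_d)).$$
The graph $G^+$ is generated by the rows, as maps to $G_2$, together with the columns, as maps to $G$. Reading the same position of successive encoded rows is an idea from the extractors of [23].

**Proposition 4.** *If $\varphi$ is satisfiable, then*
$$\frac{\log\chi(G^+)}{\beta d}\le\eta+c_0\frac{\log\chi(G)}d.$$
*Otherwise,*
$$\frac{h(G^+)}{\beta d}\le0.93\,\frac{h(G)}d+o(1).$$

*Proof.* The first statement follows from Observation 1. For the second, apply Lemma 6 to the restrictions of an ensemble to fixed values of the earlier rows. By (F1),
$$\sum_iH(Y_i\mid Y_1,\dots,Y_{i-1})\le0.93\,\beta\,\mathbb E_s\sum_iH(C_s(Y_i)\mid Y_1,\dots,Y_{i-1})+o(\beta d).$$
The left side is the entropy of the array. On the right, conditioning only on $C_s(Y_1),\dots,C_s(Y_{i-1})$ cannot decrease any term. The inner sum is therefore at most $H(Z_s)\le h(G)$. □

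We are now ready to prove the main theorem.

*Proof of Theorem 1.* Choose $J\ge1$ with $0.93^J\le\varepsilon/2$, and then put $\eta=\varepsilon c_0^{-J}$. Starting with the edgeless graph on $\{0,1\}$, apply the operation $G\mapsto G^+$ a total of $J$ times, always with the same $G_2$.

The resulting graph $G$ has $n=2^{\beta^J}$ vertices and is constructed in quasi-polynomial time. If $\varphi$ is satisfiable, Proposition 4 gives
$$\log\chi(G)\le\eta(1+c_0+\dots+c_0^{J-1})\log n\le\varepsilon\log n.$$
Otherwise it gives $h(G)\le(0.93^J+o(1))\log n\le\varepsilon\log n$, and Lemma 1 applies. □

## 6. Final remarks

The rank-restricted problem stops being an exact formulation of the stable set problem at rank three. We have shown that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, its hardness persists up to nearly linear rank and decays as $n/r$, up to a factor $n^\varepsilon$. This is a worst-case statement, and it is compatible with the good performance of low-rank heuristics reported in [6].

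Because ensembles may have any order and rank, the proof gives more. If $P_v$ are projections on $\mathbb C^r$ that are orthogonal along edges, then taking $\rho_v$ proportional to $P_v$ shows that $\sum_v\operatorname{rank}P_v\le r2^{h(G)}$. Thus the projective packing number is at most $n^\varepsilon$ in case (b) of Theorem 1. This number is an upper bound on the quantum independence number, which is at least $\alpha(G)$ [18]. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, neither can be approximated within $n^{1-\varepsilon}$ in polynomial time.

We have not proved NP-hardness under polynomial-time reductions. Both the game of Section 3 and the amplification of Section 5 have superpolynomial size, and it would be interesting to avoid this.

## A. Proof of Lemma 2

Let $\tau$ denote the normalized trace. A *measurement* is a family of mutually orthogonal projections summing to $I$.

By the PCP theorem [3], we may assume that each clause has three distinct variables, and that either $\varphi$ is satisfiable or every assignment violates a fixed positive fraction of the clauses. Index the variables by points of $\{0,1\}^m$, with $m=\Theta(\log N)$. Let $q$ be a prime between $m^{c_1}$ and $2m^{c_1}$, where $c_1\ge2$ is the constant of Theorem 2 below.

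We introduce *unknowns* with values in $\mathbb F_q$. There is one for each point of $\mathbb F_q^m$, and one for each triple $(x,y,i)$ with $x\in\{0,1\}^m$, $y\in\mathbb F_q^m$ and $1\le i\le m+1$. A multilinear polynomial $g$ assigns to a point its value, and to a triple the value
$$g(x,y,i)=\sum_{s=1}^i\theta_s\,g(x+sy),\qquad\theta_s=(-1)^{s+1}\binom{m+1}s.$$
Since $g$ has degree at most $m$, we have $g(x,y,m+1)=g(x)$.

A question $w$ is a set of unknowns, and its labels are the allowed assignments to them. It has one of four equally likely types.

1. A random axis-parallel line. The labels are the affine functions on it.
2. Two random points agreeing in their first $j$ coordinates, with $j$ uniform in $\{0,\dots,m-1\}$. All assignments are allowed.
3. The unknowns $(x,y,i)$, $(x,y,i-1)$ and $x+iy$, where $x$ is a random variable of a random clause and $y,i$ are uniform. The first value must equal the second plus $\theta_i$ times the third. The second is omitted for $i=1$.
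4. The three unknowns $(x,y,m+1)$, where $x$ ranges over a random clause and $y$ is uniform. The labels are the satisfying $0/1$ assignments.

With probability $1/2$, the question $u$ is a uniformly chosen unknown of $w$, and $\pi_{wu}$ reads its value. Otherwise $u$ is a fixed dummy question with a single label.

The game has quasi-polynomial size and at most $q^3$ labels per question. If $\varphi$ is satisfiable, the multilinear extension of a satisfying assignment satisfies the game.

For soundness we use the main theorem of Ji, Natarajan, Vidick, Wright and Yuen [15], specialized to the Reed–Solomon code of degree one. For a measurement $(B^w_b)$, write $B^w_{u,a}=\sum_{\pi_{wu}(b)=a}B^w_b$.

**Theorem 2** ([15]). *There is a constant $c_1$ such that the following holds for large $m$ and primes $q\ge m^{c_1}$. Suppose that measurements $A^x$ and $B^w$ satisfy $\mathbb E\sum_a\tau(A^x_aB^w_{x,a})\ge1-m^{-c_1}$ for each of types 1 and 2, where $x$ is a random point of $w$. Then some measurement $(Q_g)$, indexed by multilinear polynomials, satisfies $\mathbb E_x\sum_g\tau(Q_gA^x_{g(x)})\ge1-m^{-2}$.*

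Let $\gamma=m^{-c_2}$ for a sufficiently large constant $c_2$. Suppose that $\mathbb E\|F_w\|^2=1$ and $\mathbb E\sum_a\|F_{u,a}\|^2\ge1-\gamma$. We must show that $\varphi$ is satisfiable. Write $X\approx Y$ if the squared distance, summed over labels and averaged over questions, is at most $q^{O(1)}\gamma^{\Omega(1)}$.

*Step 1: projections.* Put $F_{w,u,a}=\sum_{\pi_{wu}(b)=a}F_{w,b}$. Its conditional mean is $F_{u,a}$, and $\sum_a\|F_{w,u,a}\|^2\le\|F_w\|^2$. Hence
$$\mathbb E\sum_a\|F_{w,u,a}-F_{u,a}\|^2\le\gamma,\qquad\mathbb E\sum_{a\ne a'}\langle F_{w,u,a},F_{w,u,a'}\rangle\le\gamma.$$
The dummy question gives $F_w\approx F$, where $F=\mathbb EF_w$, and $\|F\|^2\ge1-2\gamma$. Distinct labels of $w$ are separated by $u$ with probability at least $1/(2q)$. So $\mathbb E\sum_{b\ne b'}\langle F_{w,b},F_{w,b'}\rangle\le2q\gamma$.

Fix $w,b$, and put $X=F_{w,b}$ and $Y=F_w-X$. Split $X-Y=T_+-T_-$ into its positive and negative parts, and let $\Pi_{w,b}$ project onto the range of $T_+$. The matrix $Z=X-T_+=Y-T_-$ satisfies
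$$\|Z\|^2=\langle X-T_+,Y-T_-\rangle\le\langle X,Y\rangle,\qquad\Pi_{w,b}F_w=T_++2\Pi_{w,b}Z.$$
Thus $\Pi_{w,b}F\approx F_{w,b}\approx F\Pi_{w,b}$. Define $\Pi_{w,u,a}$ and $\Pi_{u,a}$ by the same sums and averages as for $F$. Then
$$\Big(\sum_b\Pi_{w,b}-I\Big)F\approx0,\qquad(\Pi_{w,u,a}-\Pi_{u,a})F\approx0.$$

*Step 2: removing $F$.* We use Connes' spectral argument, as in [25]. Let $P_\lambda$ project onto the eigenvectors of $F^2$ with eigenvalue above $\lambda$. In an eigenbasis of $F$, one checks for any matrix $X$ and any projection $\Pi$ that
$$\int_0^\infty\|XP_\lambda\|^2d\lambda=\|XF\|^2,\qquad\int_0^\infty\|\Pi P_\lambda-P_\lambda\Pi\|^2d\lambda\le2\|F\|\,\|\Pi F-F\Pi\|.$$
Also $\int_0^\infty\operatorname{tr}P_\lambda\,d\lambda=\|F\|^2$. Hence some $P_\lambda\ne0$, divided by its norm, can replace $F$ in the commutation relation and the last two relations of Step 1.

Compress all matrices to the range of this $P_\lambda$, and from now on use the norm defined by $\tau$. The compressions $M$ of the matrices $\Pi$ satisfy
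$$0\preceq M_{w,b}\preceq I,\qquad M_{w,b}^2\approx M_{w,b},\qquad\sum_bM_{w,b}\approx I,\qquad M_{w,u,a}\approx M_{u,a}.$$

*Step 3: rounding.* Expanding $\tau((\sum_bM_{w,b})^2)$ shows that $\sum_{b\ne b'}\tau(M_{w,b}M_{w,b'})\approx0$. Therefore $M_{w,b}M_{w,b'}\approx0$ for $b\ne b'$.

Number the labels of $w$ by consecutive integers, and let $T_w=\sum_bbM_{w,b}$. Then $(T_w-bI)M_{w,b}\approx0$. Let $B^w_b$ be the spectral projection of $T_w$ for the eigenvalues whose nearest label is $b$, breaking ties in a fixed way. It follows that $(I-B^w_b)M_{w,b}\approx0$, and so
$$B^w_b\approx B^w_b\sum_{b'}M_{w,b'}\approx M_{w,b}.$$
For each $u$, let $A^u$ be a measurement $(B^w_{u,a})_a$ closest to $(M_{u,a})_a$. Then $A^u_a\approx B^w_{u,a}$.

*Step 4: an assignment.* For large $c_2$, Theorem 2 applies. For an unknown $u$, put $\operatorname{err}(u)=1-\sum_g\tau(Q_gA^u_{g(u)})$. Its average over points is at most $m^{-2}$.

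For each $w$, the numbers $\tau(Q_gB^w_b)$ form a distribution on pairs $(g,b)$. Under it, the probability that $g$ and $b$ disagree at $u$ differs from $\operatorname{err}(u)$ by at most $m^{-2}$ on average, within each type, if $c_2$ is large.

Both $g$ and $b$ satisfy the equation of a type 3 question. Since $x+iy$ is uniform, a union bound summed over $i$ gives $\mathbb E\operatorname{err}(x,y,m+1)=O(1/m)$. A union bound for type 4 now shows that $g$, drawn with probability $\tau(Q_g)$, gives satisfying $0/1$ values to all but an expected $O(1/m)$ fraction of the clauses. Replace its non-Boolean values on $\{0,1\}^m$ arbitrarily. By the gap in the PCP theorem, $\varphi$ is satisfiable. □

## B. Proof of inequality (10)

Put $\psi(t)=\frac12\sum_\pm\operatorname{tr}(\bar\rho\pm tB)\ln(\bar\rho\pm tB)$. Then $(1-H(Z))\ln2=\psi(1)-\psi(0)$ and $\psi'(0)=0$.

For Hermitian $A$, let $\mathcal M_{A,s}$ be the operator $X\mapsto sAX+(1-s)XA$. If $A\succ0$ has eigenvalues $a_i$, the second derivative of $\operatorname{tr}A\ln A$ in the direction $B$ is
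$$Q_A=\sum_{i,j}|B_{ij}|^2\,\frac{\ln a_i-\ln a_j}{a_i-a_j}=\int_0^1\langle B,\mathcal M_{A,s}^{-1}B\rangle\,ds,$$
where the quotient is $1/a_i$ when $a_i=a_j$.

Since $-\bar\rho\preceq B\preceq\bar\rho$, the operator $\mathcal N=\mathcal M_{\bar\rho,s}^{-1/2}\mathcal M_{B,s}\mathcal M_{\bar\rho,s}^{-1/2}$ is a self-adjoint contraction. For $0\le t<1$,
$$\tfrac12\sum_\pm(I\pm t\mathcal N)^{-1}=(I-t^2\mathcal N^2)^{-1}\preceq(1-t^2)^{-1}I.$$
Hence $\psi''(t)\le Q_{\bar\rho}/(1-t^2)$, and
$$\psi(1)-\psi(0)=\int_0^1(1-t)\psi''(t)\,dt\le Q_{\bar\rho}\ln2.$$
The logarithmic mean is at least the geometric mean, so $Q_{\bar\rho}\le\operatorname{tr}(\bar\rho^{-1/2}B\bar\rho^{-1/2}B)$. This proves (10). □
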